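# A Short Convergence Proof for Two Constructive Methods for Networks of Threshold Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaldi and Guenin showed that their SHIFT and PTI algorithms construct a network of linear threshold units consistent with any binary task. We derive both theorems from one linear inequality and one principle: a new unit inherits at most the errors of an earlier one, and it can always remove one of them. For PTI, a single descent bounds depth and width together, with no tables of weights and no separate treatment of the two types of error. A task with six examples shows that a training requirement implicit in the original proof cannot be omitted.

**Keywords**: Threshold units, constructive algorithms, convergence, partial target inversion.

## 1 Introduction

A constructive algorithm enlarges a network until it classifies all its training examples correctly, so the first question about such an algorithm is whether it stops. Convergence proofs are known for many strategies (see [11] for an overview), and three ideas recur in them. A vertex of the hypercube can be cut off by a hyperplane, as in UPSTART [4] and sequential learning [6]. A unit can copy an earlier unit while correcting one error, as in TILING [9] and the tower construction [5]. Finally, a unit can be trained to recognize the errors of its predecessor, as in the parity-machine algorithms [2, 3, 7].

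Amaldi and Guenin [1] introduced SHIFT and PTI (Partial Target Inversion) and proved their convergence in their Theorems 3.1 and 4.1. The idea of PTI was adapted to binary weights in [8]. Theorem 4.1 is the more substantial of the two. Its proof treats width, faithfulness and depth in three claims and uses three explicit weight vectors: one to isolate a vertex and one for each type of error.

We use the same classical ideas, and our contribution is to merge them. Isolating a vertex and correcting a copied unit are the same operation, performed by a single inequality. The width and depth arguments then become the same step. Faithfulness follows by watching one pair of vectors, without a case distinction.

Section 2 contains the inequality. Sections 3 and 4 treat SHIFT and PTI, and Section 5 compares the argument with the original one. No result from the literature is used in the proofs.

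## 2 Preliminaries

### 2.1 Tasks

A *binary task* is a pair $(X,b)$ with $X\subseteq\{0,1\}^n$ and a *target* function $b:X\to\{0,1\}$. A *unit* is a function $f$ that equals $1$ when its *total input* $\sum_j w_jx_j-w_0$ is nonnegative, and $0$ otherwise. Its *errors* are the vectors $x\in X$ with $f(x)\ne b(x)$, and $\operatorname{err}(f)$ is their number. On an empty task there are no errors.

We write $\oplus$ for addition modulo 2, and $p\ge1$ for the number of examples in the task given to the algorithm.

### 2.2 Training single units

**Lemma 2.1** *Let $g$ be the constant $0$ or the coordinate $x_1$ on $\{0,1\}^n$. Changing the value of $g$ at any one vertex $u$ gives a unit.*

PROOF Consider the inequality

$$\sum_{j=1}^n |x_j-u_j|\ \le\ n\,|g(x)-g(u)|. \tag{1}$$

It is linear in $x$, because for bits $t,c$ with $c$ fixed, $|t-c|$ is $t$ or $1-t$. It holds exactly when $x=u$ or $g(x)\ne g(u)$, that is, exactly where the changed function equals $1-g(u)$. So (1) or its negation defines the unit. Since both sides are integers, the negation can also be written as a non-strict inequality. □

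Each unit to be trained has a *reference* function $g$. For the first unit of a PTI layer other than the first layer, $g=x_1$. For all other units, $g=0$. Any training procedure is allowed, provided that the unit $f$ it returns satisfies

$$\operatorname{err}(f)\ \le\ \max\{\operatorname{err}(g)-1,\ 0\} \tag{2}$$

on its own task. This can always be enforced. Compare the trained unit with the unit of Lemma 2.1 for an error $u$ of $g$ (or with $g$ itself if it has no error), and keep the better one.

Requirement (2) asks no more than the original proofs do. For $g=0$ it follows from the safeguard in [1, Section 2.2]. For $g=x_1$ it says that training does as well as the corrected copy described in Claim 3 of [1, Section 4.3], which is assumed there implicitly. Section 4.2 shows that PTI can fail to stop without it.

## 3 The SHIFT algorithm

### 3.1 Description

The output unit is first trained on $(X,b)$. Let $v(x)$ and $y(x)$ be its current total input and output. While errors remain, the algorithm selects the output value $s\in\{0,1\}$ at which they are most frequent. A new hidden unit $f$ is trained on

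$$Y=\{x\in X: y(x)=s\}\quad\text{with target}\quad b\oplus s .$$

It is connected to the output unit with a weight $\Delta$, so that $v$ becomes $v+\Delta f$. Each $x\in Y$ with $f(x)=1$ supplies the candidate weight $-v(x)-s\epsilon$, where $\epsilon>0$ is small. The algorithm takes a candidate that leaves the fewest errors in the network.

### 3.2 An example

Take $b=x_1\oplus x_2$ on $\{0,1\}^2$ and $v=x_1-x_2-1$. The only error is $01$, so $s=0$ and $Y=\{00,01,11\}$. By (2), the hidden unit equals $1$ at $01$ and nowhere else in $Y$. The weight $\Delta=-v(01)=2$ completes the network.

### 3.3 Convergence

**Theorem 3.1** *For every binary task, SHIFT stops with a consistent network. If the output unit initially makes $e$ errors, at most $e$ hidden units are added.*

PROOF Suppose the network makes $r\ge1$ errors in $Y$. These are exactly the errors of the reference $0$ on the new task, so $f$ makes fewer than $r$ errors by (2). In particular $f$ is not identically zero on $Y$, and a candidate weight exists.

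The candidate of largest absolute value reverses the output at every $x\in Y$ with $f(x)=1$. It changes no other output: $v$ is unchanged where $f=0$, and outside $Y$ the output is already the value $1-s$ favored by the sign of $\Delta$. The output on $Y$ therefore becomes $s\oplus f$, which is wrong exactly at the errors of $f$. This candidate lowers the total number of errors, and hence so does the best one. □

## 4 The PTI algorithm

### 4.1 Description

Each layer $f_1,f_2,\dots$ is built from a task $(X,b)$, which for the first layer is the given task. After $i$ units, two vectors of $X$ are in the same *class* if each of $f_1,\dots,f_i$ gives them the same output. A class is *faithful* if $b$ is constant on it.

Unit $f_i$ is trained on $(X_i,d_i)$, where $(X_1,d_1)=(X,b)$ and

$$X_{i+1}=\{x\in X_i:\text{ the class of $x$ after $i$ units is unfaithful}\},\qquad d_{i+1}=d_i\oplus f_i. \tag{3}$$

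The layer ends with the first unit $f_h$ that makes no error on its own task. If $h=1$, this is the output unit and the algorithm stops. Otherwise put $\varphi=(f_1,\dots,f_h)$. The next layer is built from the set $\varphi(X)\subseteq\{0,1\}^h$, in which $\varphi(x)$ receives the target $b(x)$. We show below that these targets are unambiguous.

### 4.2 An example

The following task admits the first layer $f_1=x_1$, $f_2=x_2$, $f_3=x_3$. Errors are in bold, and a dash marks a discarded vector.

| $x$ | 000 | 010 | 011 | 100 | 101 | 110 |
|---|---|---|---|---|---|---|
| $d_1=b$ | 0 | **1** | 0 | 1 | 1 | **0** |
| $d_2$ | 0 | 1 | **0** | 0 | 0 | 1 |
| $d_3$ | – | 0 | 1 | – | – | – |

The three units make $2,1,0$ errors, while the better constant function makes $3,2,1$. Each unit thus beats both constants, which is the guarantee stated in [1, Section 2.2]. However, $\varphi$ is the identity. Under that guarantee alone, this layer could be repeated forever.

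Requirement (2) prevents the repetition, since the next layer must begin with a unit better than $x_1$. With $u=010$, inequality (1) becomes $2x_1+x_2-x_3\ge1$, and this unit errs only at $110$.

### 4.3 Convergence

**Theorem 4.1** *For every binary task, PTI stops with a consistent network. If the very first unit makes $e$ errors, then layer $l$ can have an $i$-th unit only when $l+i\le e+2$.*

PROOF We first check that each completed layer passes on unambiguous targets. Suppose $\varphi(x)=\varphi(x')$ but $b(x)\ne b(x')$. Then $x$ and $x'$ always share an unfaithful class, so neither is discarded. Their targets are always inverted together, so they remain different. Hence $f_h$ errs on one of them, a contradiction.

Define the *parent* of a unit to be the preceding unit in its layer or, if there is none, the first unit of the preceding layer. A parent has at least one error, since otherwise its child would not have been created. Moreover, *the child's reference makes no more errors than the parent does*, each being counted on its own task:

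- Within a layer, the reference $0$ errs where $d_i\oplus f_i=1$, hence only at errors of the parent $f_i$.
- At the start of a layer, the reference reads the first coordinate $f_1(x)$ of $\varphi(x)$, hence errs only at images of errors of the parent $f_1$.

By (2), every child makes fewer errors than its parent. The $i$-th unit of layer $l$ lies $(l-1)+(i-1)$ generations below the very first unit, so $l+i-2\le e$.

The algorithm therefore stops. Each input vector keeps its target from layer to layer, and the output unit makes no error, so the network is consistent with the task. □

Since $e\le p-1$ by (2), the theorem includes the bounds of [1]: at most $p$ layers, with at most $p$ units in each. It also bounds the total number of units by $(e+1)(e+2)/2$. If both targets occur and the first unit beats both constants, as in [1], then $e+1\le p/2$ and the total is at most $p(p+2)/8$.

## 5 Concluding remarks

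Inequality (1) replaces all three weight constructions of [1]. The comparison of a child with its parent replaces Claims 1 and 3 of the original PTI proof. The first paragraph of our proof replaces the two cases and the minimal-index argument of Claim 2. It also shows that the two vectors under consideration survive to the last task of the layer, a fact used there without comment.

The extension to real inputs by stereographic projection [1, 10] needs no further argument about the algorithms. Every unit that reads the original inputs has reference $0$. For distinct points on the unit sphere, the inequality $\langle x,u\rangle\ge1$ isolates $u$ and takes the place of (1) for those units. Both proofs then apply unchanged.
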